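\documentclass[nofootinbib,notitlepage,aps,pra,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\Dmin}{\Delta_{w,\min}}

\begin{document}
\title{Short proofs of classical and quantum adiabatic tracking by telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short, self-contained proofs of both theorems of Costa, Morales, An
and Kristjuhan on adiabatic Gibbs-state preparation. Their main theorem, a
tracking bound in changing weighted norms for reversible Markov chains, is
read off term by term from one standard telescoping identity. No error
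recurrence has to be derived or solved. Their second theorem gives a cost of
$O(\delta_{\min}^{-1/2})$ for gap-adapted Szegedy walks, and its existing
proof relies on the general discrete quantum adiabatic theorem. We replace
that input by a one-page calculation. Because the tracked eigenvalue is always
one, a Sylvester equation linking two consecutive walks has a two-term
solution, which makes the leading errors telescope. The calculation needs no
contour integrals and no second differences of projectors. It yields the full
operator-norm estimate, with smaller constants and fewer hypotheses.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An annealing algorithm prepares a Gibbs state by applying a sequence of maps,
each of which fixes the equilibrium state at one temperature. The maps are
Markov kernels in the classical setting and unitary walks in the quantum
setting. Since the fixed point moves at every step, the evolving state lags
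behind it, and a tracking theorem bounds this lag.

Costa, Morales, An and Kristjuhan~\cite{CMAK} recently proved two such
theorems. Their main result (Theorem~4 there) bounds the lag of a reversible
chain through its local spectral gaps, the increments of its stationary
distribution and the changes in the weighted norm. Their quantum result
(Theorem~15 there) gives conditions under which a sequence of Szegedy walks
has a cost inversely proportional to the square root of the smallest Markov
gap. The first proof sets up a scalar recurrence for the error and unrolls it.
The second substitutes the schedule into the discrete adiabatic theorem of
Ref.~\cite{Costa}, whose own proof is long.

Here we prove both theorems at full strength by one method. We write the total
error as an exact telescoping sum and take norms only afterwards. The only
outside facts used are the spectral theorem and the polar decomposition for
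matrices.

Sections~\ref{sec:findings} and~\ref{sec:related} describe the simplifications
and their antecedents. The classical theorem is set up in
Section~\ref{sec:prelim} and stated in Section~\ref{sec:tracking}. The quantum
statements occupy Sections~\ref{sec:adiabatic}--\ref{sec:schedules}, and
Section~\ref{sec:conclusion} concludes. Complete proofs are in
Appendices~\ref{app:classical} and~\ref{app:quantum}.

\section{Main findings}\label{sec:findings}

Let kernels $\cW_j$ have stationary distributions $\pi_j$, and let
$p_T=\cW_T\cdots\cW_1\pi_0$. The classical theorem follows from
\begin{equation}\label{eq:telescope}
p_T-\pi_T=\sum_{j=1}^T\cW_T\cdots\cW_j\,(\pi_{j-1}-\pi_j).
\end{equation}
Bounding the $j$th product by the norms of its factors gives exactly the $j$th
term of the tracking bound. The one-step error inequality, the scalar
recurrence and its solution all drop out of the proof.

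This saving is limited in size, because the original argument is already
elementary. Equation~\eqref{eq:telescope} is the closed form of the vector
recursion in Ref.~\cite{CMAK}, and the contraction of a single kernel rests on
the same spectral fact in both proofs. The closed form does retain information
that the scalar recurrence loses, and it can give an exponentially smaller
bound (Remark~\ref{rem:product}).

The larger saving is in the quantum theorem. Let $U,U'$ be consecutive walks,
let $P,P'$ project onto their fixed spaces, and let $G,G'$ be the
pseudoinverses of $I-U$ and $I-U'$. Then
\begin{equation}\label{eq:idea}
Y=GP'-PG'\qquad\text{satisfies}\qquad YU'-UY=(I-P)P'+P(I-P').
\end{equation}
The right-hand side is, to first order, the error made in one step. On the
left, $U$ and $U'$ are absorbed into the neighbouring evolution operators, so
these errors telescope. Moreover $Y=G^2DP'+PDG'^2$ with $D=U'-U$, so the
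product rule controls the change in $Y$ from one step to the next. This
replaces the general discrete adiabatic theorem. The short argument covers an
eigenvalue fixed at one, of any multiplicity, which is the case needed in
Ref.~\cite{CMAK}. We do not reprove the theorem of Ref.~\cite{Costa} for
general spectral bands.

\section{Related Work}\label{sec:related}

\subsubsection{Telescoping for inhomogeneous Markov chains}

The idea behind Eq.~\eqref{eq:telescope} is old. Sums over increments of the
stationary distribution underlie the classical criteria for strong
ergodicity~\cite{IM} and their application to simulated
annealing~\cite{MRS}. That literature works with total variation and
Dobrushin's coefficient, as does Walton's adiabatic theorem~\cite{Walton}.
Similar sums are routine in the perturbation theory of Markov chains~\cite{RS}.
Weighted $\ell^2$ methods for inhomogeneous chains are discussed by
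Saloff-Coste and Z\'u\~niga~\cite{SZ}. Our contribution in Part~A is only the
observation that this device delivers the changing-norm bound directly. The
one earlier proof of that bound known to us is in Ref.~\cite{CMAK}.

\subsubsection{Proofs of discrete quantum adiabatic theorems}

Comparing with an ideal evolution and integrating by parts against the reduced
resolvent is Kato's method~\cite{Kato}. Its formulation through a commutator
equation was developed in Refs.~\cite{ASY,JRS}. Dranov, Kellendonk and
Seiler~\cite{DKS} carried the method over to discrete time and introduced the
ideal evolution used below. Costa \emph{et al.}~\cite{Costa} made the gap
dependence explicit, and theirs is the closest earlier result to our
Lemma~\ref{lem:adiabatic}. Their proof passes through nine lemmas. It uses
contour integrals, second differences of the projectors and a power series for
the variation of the polar factor, and it treats diagonal and off-diagonal
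blocks separately. None of these steps occurs here.

Shorter arguments exist for related statements. Ambainis and
Regev~\cite{AR} discretise a Hamiltonian evolution and exploit cancellation in
geometric sums. Tanaka~\cite{Tanaka} obtains the rate $O(1/T)$ for a fixed
path of unitaries by summation by parts. Cunningham and Roland~\cite{CR} obtain
inverse-gap cost, but for walks applied at Poisson-distributed times and with
error measured by average infidelity. Jarret~\cite{Jarret} transfers
continuous theorems to products of unitaries, with coefficients of order
$\vartheta^{-3}$ in the smallest eigenphase gap $\vartheta$. As stated, none
of these gives the deterministic operator-norm bound with local gaps that
Theorem~\ref{thm:quantum} requires.

Our one-step perturbation formulas are also known. The identity
$(I-P)P'=GDP'$ is of Davis--Kahan type~\cite{DK}, and the expression for
$G'-G$ is a case of Wedin's formula~\cite{Wedin}. What we add is the choice of
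the two-walk equation~\eqref{eq:idea}, which lets these formulas carry the
whole proof.

\section*{Part A: Classical adiabatic tracking}

\section{Preliminaries and Notation}\label{sec:prelim}

Let $\Omega$ be a finite set with at least two elements. Distributions are
column vectors, and kernels are column-stochastic. A kernel $\cW$ is reversible
with respect to $\pi$ if $\cW_{yx}\pi(x)=\cW_{xy}\pi(y)$ for all $x,y$. Its
eigenvalues are then real, and we list them as
$1=\lambda_0\ge\lambda_1\ge\cdots$. Given positive distributions
$\pi_0,\ldots,\pi_T$, put
\begin{equation}
\langle u,v\rangle_j=\sum_{x\in\Omega}\frac{u(x)v(x)}{\pi_j(x)},\qquad
\|u\|_j=\langle u,u\rangle_j^{1/2},\qquad
\cH_0=\Big\{q\in\mathbb R^\Omega:\sum_xq(x)=0\Big\}.
\end{equation}
Every difference of two distributions belongs to $\cH_0$.

\section{The Discrete Adiabatic Tracking Theorem}\label{sec:tracking}

\begin{theorem}[Tracking with changing norms; Theorem~4 of Ref.~\cite{CMAK}]
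\label{thm:classical}
Let $\cW_0,\ldots,\cW_T$ be irreducible, aperiodic, reversible kernels on
$\Omega$ with stationary distributions $\pi_0,\ldots,\pi_T$. Set
\begin{equation}
\delta_j=1-\max_{k\ge1}|\lambda_k(\cW_j)|,\qquad
C_j=\sup_{0\ne q\in\cH_0}\frac{\|q\|_{j+1}}{\|q\|_j}.
\end{equation}
Then
\begin{equation}\label{eq:contraction}
\|\cW_jq\|_j\le(1-\delta_j)\|q\|_j\qquad(q\in\cH_0).
\end{equation}
If $p_0=\pi_0$ and $p_j=\cW_jp_{j-1}$ for $1\le j\le T$, then
\begin{align}
\|p_T-\pi_T\|_T
&\le\sum_{j=1}^T\Big(\prod_{r=j}^T(1-\delta_r)\Big)
\Big(\prod_{r=j}^{T-1}C_r\Big)\|\pi_j-\pi_{j-1}\|_j\label{eq:product}\\
&\le\sum_{j=1}^T\exp\Big(-\sum_{r=j}^T\delta_r+\sum_{r=j}^{T-1}\log C_r\Big)
\|\pi_j-\pi_{j-1}\|_j.\label{eq:exponential}
\end{align}
\end{theorem}

Appendix~\ref{app:classical} contains the proof.

\begin{remark}[Keeping the product intact]\label{rem:product}
Equation~\eqref{eq:telescope} uses only stationarity. Even without
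reversibility it therefore gives
\begin{equation}\label{eq:kappa}
\|p_T-\pi_T\|_T\le\sum_{j=1}^T\kappa_j\|\pi_j-\pi_{j-1}\|_j,\qquad
\kappa_j=\sup_{0\ne q\in\cH_0}\frac{\|\cW_T\cdots\cW_jq\|_T}{\|q\|_j}.
\end{equation}
For example, let $\pi_j$ alternate between $(\frac12,\frac14,\frac14)$ and
$(\frac14,\frac12,\frac14)$, and take
$\cW_j=\frac9{10}I+\frac1{10}\pi_j\mathbf 1^\top$. Testing with $(1,0,-1)$ or
$(0,1,-1)$ shows that $C_j\ge\sqrt{4/3}>10/9$, so the
bound~\eqref{eq:product} grows exponentially with $T$. But each $\cW_j$ acts
on $\cH_0$ as the scalar $9/10$, and the two norms differ by a factor of at
most $\sqrt2$. Hence $\kappa_j\le\sqrt2\,(9/10)^{T-j+1}$, and the
bound~\eqref{eq:kappa} is uniform in $T$.
\end{remark}

\section*{Part B: Quantum adiabatic tracking}

\section{A discrete adiabatic bound for fixed spaces}\label{sec:adiabatic}

Let $U_0,\ldots,U_T$ be unitaries on a finite-dimensional Hilbert space, and
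let $\|\cdot\|$ denote the operator norm. Write $P_j$ for the orthogonal
projector onto $\ker(I-U_j)$, and put $Q_j=I-P_j$. Let $G_j$ be the
pseudoinverse of $I-U_j$. It vanishes on the range of $P_j$ and inverts $I-U_j$
on the range of $Q_j$. Take a polar decomposition
\begin{equation}
M_j\coloneqq P_{j+1}P_j+Q_{j+1}Q_j=V_j|M_j|,\qquad
|M_j|=(M_j^\dagger M_j)^{1/2},
\end{equation}
with $V_j$ unitary. The factor $V_j$ is unique when $M_j$ is invertible, and
otherwise any choice will do. The actual and ideal evolutions are
\begin{equation}\label{eq:evolutions}
\cU_0=\cA_0=I,\qquad \cU_{j+1}=U_j\cU_j,\qquad \cA_{j+1}=V_jU_j\cA_j.
\end{equation}
Thus $\cU_T$ and $\cA_T$ are the operators called $\cU(1)$ and $\cU_A(1)$ in
Ref.~\cite{CMAK}. With $D_j=U_{j+1}-U_j$, define
\begin{equation}
g_j=\max_{|i-j|\le1}\|G_i\|,\qquad
d_j=\max_{i\in\{j-1,j\}}\|D_i\|,\qquad
e_j=\|D_j-D_{j-1}\|,
\end{equation}
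where indices out of range are omitted from the maxima.

\begin{lemma}[Adiabatic bound for the eigenvalue one]\label{lem:adiabatic}
For any such sequence of unitaries and any $1\le n\le T$,
\begin{equation}\label{eq:adiabatic}
\|\cU_n-\cA_n\|\le 2g_0^2d_0+2g_n^2d_n+4\sum_{j=0}^{n-1}g_j^2d_j^2
+\sum_{j=1}^{n-1}\big(24g_j^3d_j^2+2g_j^2e_j\big).
\end{equation}
\end{lemma}

The lemma is proved in Appendix~\ref{app:adiabatic}.

We now translate it into the notation of Refs.~\cite{CMAK,Costa}, with
$s_j=j/T$. There, $c_k(s_j)/T^k$ is an upper bound on the norm of the $k$th
forward difference of the sequence at $j$, and $\hat c_k(s_j)$ is the maximum
of $c_k$ over $s_j$ and its neighbours. The multistep gap
$\check\Delta_2(s_j)$ is a lower bound on the eigenphase gaps in a window of
walks that includes $U_j$ and its neighbours. Since
$|1-e^{i\theta}|\ge2|\theta|/\pi$ for $|\theta|\le\pi$, these definitions give
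\begin{equation}\label{eq:dictionary}
g_j\le\frac{\pi}{2\check\Delta_2(s_j)},\qquad
d_j\le\frac{\hat c_1(s_j)}{T},\qquad
e_j\le\frac{\hat c_2(s_j)}{T^2}.
\end{equation}
For the eigenvalue one, Lemma~\ref{lem:adiabatic} therefore implies the
estimate that Ref.~\cite{CMAK} imports from Theorem~3 of Ref.~\cite{Costa}.
The six constants $(12,12,6,305,44,32)$ of that estimate become
$(5,5,0,94,10,5)$.

\section{Szegedy quantum walks}\label{sec:walks}

Let $\cW(\beta)$ be an irreducible kernel, reversible with respect to the
Gibbs distribution $\pi_\beta$, and let $\delta_+(\beta)=1-\lambda_1(\beta)$.
The walk considered in Ref.~\cite{CMAK} is
\begin{equation}
U_w(\beta)=R\,W(\beta)^\dagger S\,W(\beta),\qquad
W(\beta)|x\rangle|0\rangle=\sum_y\sqrt{\cW_{yx}(\beta)}\,|y\rangle|x\rangle.
\end{equation}
Here $W(\beta)$ is unitary, $S$ exchanges the registers, and $R=2\Pi_0-I$ with
$\Pi_0=I\otimes|0\rangle\langle0|$. The eigenphase gap $\Delta_w(\beta)$ is
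the least $|\theta|$ over eigenvalues $e^{i\theta}\ne1$ of $U_w(\beta)$.

\begin{lemma}[Szegedy's gap relation~\cite{Szegedy}]\label{lem:szegedy}
The eigenphase gap is
$\Delta_w=\arccos(1-\delta_+)=\Theta(\sqrt{\delta_+})$.
\end{lemma}

This fact is standard. Because conventions for the walk vary, we verify it in
Appendix~\ref{app:szegedy}.

\section{Gap-adapted quantum schedules}\label{sec:schedules}

Fix $1<p<2$ and put $L_1(\beta)=\|\partial_\beta W(\beta)\|$. The schedule of
Ref.~\cite{CMAK} runs from $\beta(0)=\beta_0$ to $\beta(1)=\beta_f$ according
to
\begin{equation}\label{eq:schedule}
\dot\beta=\cN_p\frac{\Delta_w(\beta)^p}{L_1(\beta)},\qquad
\cN_p=\int_{\beta_0}^{\beta_f}\frac{L_1(\beta)}{\Delta_w(\beta)^p}\,d\beta.
\end{equation}
Take $U_j=U_w(\beta(s_j))$ and $\Delta_j=\Delta_w(\beta(s_j))$. Let $\Dmin$
and $\delta_{\min}$ be the minima of $\Delta_w$ and $\delta_+$ along the path.

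\begin{theorem}[Gap scaling; Theorem~15 of Ref.~\cite{CMAK}]
\label{thm:quantum}
Suppose the following hold, with $b>0$ and all constants independent of $T$
and $\Dmin$:
\begin{gather}
\check\Delta_2(s_j)\ge b\Delta_j,\qquad
\hat c_1(s_j)\le A_1\cN_p\Delta_j^p,\qquad
\hat c_2(s_j)\le A_2\cN_p^2\big(\Delta_j^{2p-1}+\Delta_j^{2p}\big),
\label{eq:local}\\
\frac1T\sum_{j=0}^{T-1}\Delta_j^{2p-3}
\le C_{\rm q}\int_0^1\Delta_w(\beta(s))^{2p-3}\,ds,\label{eq:quadrature}\\
\cN_p=O\big(\Dmin^{1-p}\big),\label{eq:int1}\\
\cN_p\int_{\beta_0}^{\beta_f}\frac{L_1(\beta)}{\Delta_w(\beta)^{3-p}}\,d\beta
=O\big(\Dmin^{-1}\big).\label{eq:int2}
\end{gather}
Then
\begin{equation}\label{eq:scaling}
\|\cU_T-\cA_T\|=O\Big(\frac1{T\Dmin}\Big).
\end{equation}
Any fixed error is therefore reached with
$T=O(\Dmin^{-1})=O(\delta_{\min}^{-1/2})$ walk steps.
\end{theorem}

Appendix~\ref{app:scaling} deduces the theorem from
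Lemma~\ref{lem:adiabatic}. That last substitution is a condensed form of the
one in Ref.~\cite{CMAK}.

\begin{remark}[Hypotheses]
The original statement also assumes derivative conditions on the walk, which
serve to motivate Eq.~\eqref{eq:local}, and the step condition
$T\ge4\max_j\hat c_1(s_j)/\check\Delta_2(s_j)$. Neither is used here. Imposing
the step condition does not change the cost, since by Eqs.~\eqref{eq:local}
and~\eqref{eq:int1} its right-hand side is $O(\cN_p)=O(\Dmin^{-1})$. It ensures
that $V_j$ is unique, because Eqs.~\eqref{eq:dictionary}
and~\eqref{eq:norms} then give $\|I-M_j\|\le\pi/4<1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both tracking theorems of Ref.~\cite{CMAK} follow from summing the error
exactly before estimating it. For Markov chains one telescoping sum suffices,
since the later kernels contract each term. Unitary walks do not contract, and
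Eq.~\eqref{eq:idea} supplies a second telescoping in place of the contraction.
The quantum cost bound remains conditional on
Eqs.~\eqref{eq:local}--\eqref{eq:int2}, and we have not verified those
conditions for any particular family of spin systems.

\appendix

\section{Proof of the Classical Tracking Theorem}\label{app:classical}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Reversibility says that $\cW_j$ is self-adjoint for
$\langle\cdot,\cdot\rangle_j$. Since $\langle q,\pi_j\rangle_j=\sum_xq(x)$,
the space $\cH_0$ is the orthogonal complement of the eigenvector $\pi_j$. So
$\cW_j$ preserves $\cH_0$, and its norm there is the largest modulus of its
other eigenvalues. This is Eq.~\eqref{eq:contraction}.

Let $v_j=\cW_T\cdots\cW_{j+1}\pi_j$ be the final law of the chain restarted in
equilibrium at time $j$. Then $v_0=p_T$ and $v_T=\pi_T$, and
$\pi_j=\cW_j\pi_j$ gives
\[
p_T-\pi_T=\sum_{j=1}^T(v_{j-1}-v_j)
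=\sum_{j=1}^T\cW_T\cdots\cW_j\,(\pi_{j-1}-\pi_j).
\]
In the $j$th term, bound the factor $\cW_j$ by Eq.~\eqref{eq:contraction}, and
each later factor by $\|\cW_rq\|_r\le(1-\delta_r)C_{r-1}\|q\|_{r-1}$ for
$q\in\cH_0$. The triangle inequality gives Eq.~\eqref{eq:product}, and
$1-\delta_r\le e^{-\delta_r}$ gives Eq.~\eqref{eq:exponential}.
\end{proof}

\section{Proofs of the Quantum Tracking Results}\label{app:quantum}

\subsection{Proof of Lemma~\ref{lem:adiabatic}}\label{app:adiabatic}

\begin{proof}
\emph{One step.} Drop the index $j$ and mark $j+1$ by a prime. Define
\begin{equation}
K=I-M^\dagger=QP'+PQ',\qquad Y=GP'-PG'.
\end{equation}
The operator $L=I-U$ satisfies $LG=GL=Q$ and $LP=PL=0$, and likewise with
primes. Hence
\begin{equation}\label{eq:sylvester}
YU'-UY=LY-YL'=K.
\end{equation}
Since $D=L-L'$, the same rules give $GDP'=QP'$, $PDG'=-PQ'$ and
$GDG'=QG'-GQ'$. Together with $GQ=G$ and $Q'G'=G'$, these yield
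\begin{equation}\label{eq:identities}
\begin{aligned}
K&=GDP'-PDG', &\qquad P'-P&=GDP'+PDG',\\
Y&=G^2DP'+PDG'^2, &\qquad G'-G&=GDG'-Y.
\end{aligned}
\end{equation}
Next, $M^\dagger M+KK^\dagger=(PP'P+QQ'Q)+(QP'Q+PQ'P)=I$. Thus $0\le|M|\le I$
and $\|K\|\le1$, so that
\begin{equation}\label{eq:polar}
\|V-M\|=\big\|I-|M|\big\|\le\big\|I-|M|^2\big\|=\|K\|^2,\qquad
\|V-I\|\le\|K\|^2+\|K\|\le2\|K\|.
\end{equation}

\emph{Telescoping.} The error $\|\cU_n-\cA_n\|$ is the norm of
\begin{equation}
I-\cA_n^\dagger\cU_n
=\sum_{j=0}^{n-1}\big(\cA_j^\dagger\cU_j-\cA_{j+1}^\dagger\cU_{j+1}\big)
=\sum_{j=0}^{n-1}\cA_j^\dagger U_j^\dagger(I-V_j^\dagger)\,\cU_{j+1}.
\end{equation}
By Eq.~\eqref{eq:polar}, replacing $I-V_j^\dagger$ with $K_j$ changes the
$j$th term by at most $\|K_j\|^2$ in norm. By Eqs.~\eqref{eq:sylvester}
and~\eqref{eq:evolutions}, the new term equals
\begin{equation}
\cA_j^\dagger U_j^\dagger(Y_jU_{j+1}-U_jY_j)\,\cU_{j+1}
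=\cA_{j+1}^\dagger V_jY_j\,\cU_{j+2}-\cA_j^\dagger Y_j\,\cU_{j+1},
\end{equation}
where $\cU_{T+1}=U_T\cU_T$. The first part of term $j-1$ and the second part
of term $j$ have the same outer unitaries. Pairing them gives
\begin{equation}\label{eq:master}
\|\cU_n-\cA_n\|\le\|Y_0\|+\|Y_{n-1}\|+\sum_{j=0}^{n-1}\|K_j\|^2
+\sum_{j=1}^{n-1}\|Y_j-V_{j-1}Y_{j-1}\|.
\end{equation}

\emph{Norms.} Fix $j$ and write $g,d,e$ for $g_j,d_j,e_j$. For
$i\in\{j-1,j\}$ with $0\le i<T$, Eq.~\eqref{eq:identities} shows that
\begin{equation}\label{eq:norms}
\|K_i\|\le2gd,\qquad\|P_{i+1}-P_i\|\le2gd,\qquad
\|Y_i\|\le2g^2d,\qquad\|G_{i+1}-G_i\|\le3g^2d.
\end{equation}
This bounds the first three terms of Eq.~\eqref{eq:master} by the first three
terms of Eq.~\eqref{eq:adiabatic}.

For the last sum, recall that $Y_j=G_j^2D_jP_{j+1}+P_jD_jG_{j+1}^2$. Each of
these two products has two factors $G$, one $D$ and one $P$. Lowering their
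indices one factor at a time, we find
\begin{equation}
\|Y_j-Y_{j-1}\|\le2\big(2\cdot3g^3d^2+g^2e+2g^3d^2\big)=16g^3d^2+2g^2e.
\end{equation}
Also $\|(I-V_{j-1})Y_{j-1}\|\le4gd\cdot2g^2d=8g^3d^2$, by
Eqs.~\eqref{eq:polar} and~\eqref{eq:norms}. Adding these two estimates gives
the last summand of Eq.~\eqref{eq:adiabatic}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:szegedy}}\label{app:szegedy}

\begin{proof}
The operator $F=W^\dagger SW$ is Hermitian, and $U_w=RF$. On the range of
$\Pi_0$, the operator $X=\Pi_0F\Pi_0$ has entries
$\sqrt{\cW_{xy}\cW_{yx}}=\pi_\beta(y)^{-1/2}\cW_{yx}\pi_\beta(x)^{1/2}$, so it
is similar there to $\cW$. Moreover
$\Pi_0(U_w+U_w^\dagger)=\Pi_0F(I+R)=2X$. Hence $U_wv=e^{i\theta}v$ with
$v\ne0$ implies $X\Pi_0v=\cos\theta\,\Pi_0v$.

If $\Pi_0v\ne0$, then $\cos\theta$ is an eigenvalue of $\cW$. Every eigenvalue
of $\cW$ arises in this way, because these vectors $\Pi_0v$ span the range of
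$\Pi_0$. If $\Pi_0v=0$, then $Fv=RU_wv=-e^{i\theta}v$, which forces
$e^{i\theta}=\pm1$. The largest value of $\cos\theta$ below one is therefore
$\lambda_1=1-\delta_+$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quantum}}\label{app:scaling}

\begin{proof}
Put $\eta=\cN_p/T$. Since $\Delta_j\le\pi$, Eqs.~\eqref{eq:dictionary}
and~\eqref{eq:local} give
\begin{equation}
g_j=O(\Delta_j^{-1}),\qquad d_j=O(\eta\Delta_j^p),\qquad
e_j=O(\eta^2\Delta_j^{2p-1}).
\end{equation}
Apply Lemma~\ref{lem:adiabatic} with $n=T$. As $p<2$, the two boundary terms
are $O(\eta\Dmin^{p-2})$, which is $O(1/(T\Dmin))$ by Eq.~\eqref{eq:int1}.
Every summand is $O(\eta^2\Delta_j^{2p-3})$. Using Eq.~\eqref{eq:quadrature},
the substitution $ds=L_1\,d\beta/(\cN_p\Delta_w^p)$ from
Eq.~\eqref{eq:schedule}, and then Eq.~\eqref{eq:int2}, we obtain
\begin{equation}
\eta^2\sum_{j=0}^{T-1}\Delta_j^{2p-3}
\le\frac{C_{\rm q}\cN_p}{T}\int_{\beta_0}^{\beta_f}
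\frac{L_1(\beta)}{\Delta_w(\beta)^{3-p}}\,d\beta
=O\Big(\frac1{T\Dmin}\Big).
\end{equation}
This proves Eq.~\eqref{eq:scaling}. The step count follows because
$\Dmin=\Theta(\sqrt{\delta_{\min}})$ by Lemma~\ref{lem:szegedy}.
\end{proof}

\end{document}
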